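# The Sample Complexity of Exploration in the Multi-Armed Bandit Problem at Every Vector of Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of trials needed to select an ε-optimal arm among $n$ Bernoulli arms with probability at least $1-\delta$. Mannor and Tsitsiklis (2004) proved that every policy needs $\Omega((n/\varepsilon^2)\log(1/\delta))$ trials in expectation for *some* vector of means. We determine the optimal expected number of trials, averaged over the labelings of the arms, for *every* vector in $[0,1]^n$. Our lower and upper bounds are explicit and agree up to an absolute constant for all $n\ge2$, $\varepsilon\le1/2$, and $\delta\le1/10$. The answer balances three costs: searching for a candidate, certifying that its mean is large, and excluding much better arms. When the best mean plus ε is bounded away from 1, it reduces to a PAC version of the recent gap-entropy theorem. In general, it can exceed the sum of the gap-entropy term and the optimal small-δ asymptotic term by an unbounded factor.

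## 1. Introduction

In the multi-armed bandit problem, a decision maker repeatedly tries one of $n$ arms and observes a random reward. In the exploration version, the only goal is to stop early and select a good arm. Under the PAC criterion, the mean of the selected arm must be within ε of the best mean with probability at least $1-\delta$.

Even-Dar et al. (2002) showed that $O((n/\varepsilon^2)\log(1/\delta))$ trials suffice. The main theorem of Mannor and Tsitsiklis (2004) is a matching lower bound at an unfavorable vector of Bernoulli means. Their Theorems 5 and 8 extend it to other vectors. Those extensions omit some arms, their constants deteriorate near the endpoints of $[0,1]$, and they are not tight in general.

Later work has sharpened these results in several directions. Hassidim et al. (2020) studied the leading worst-case constant. Kaufmann et al. (2016) gave lower bounds in terms of Kullback-Leibler divergences. Degenne and Koolen (2019) and Garivier and Kaufmann (2021) found the exact coefficient of $\log(1/\delta)$ when the means are fixed and $\delta\to0$.

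Other costs appear at a fixed confidence level, and they become visible when the arms are labeled at random (Chen and Li, 2016; Simchowitz et al., 2017). For Gaussian arms with gaps $\Delta_j$ from the best mean, Katz-Samuels and Jamieson (2020) showed that finding one of the top $m$ arms takes $\Omega(m^{-1}\sum_{j>2m}\Delta_j^{-2})$ trials; this form of their bound is stated by Zhao et al. (2023). Li and Cheung (2026) study the related problem of finding an arm above a known threshold.

The closest results to ours are those of Aronow et al. (2026) and Yao et al. (2026), who proved the gap-entropy conjecture of Chen and Li (2016). They consider exact identification of a unique best arm with unit-variance Gaussian rewards. The complexity of each instance is then $\Theta(H(\log(1/\delta)+\mathrm{Ent}))$, where $H$ is the sum of the inverse squared gaps and Ent is the entropy of its distribution over dyadic scales.

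We give such a characterization for the original problem of Mannor and Tsitsiklis, with no assumption on the means. Two features make this problem different. First, many arms may be acceptable, and a better arm is harder to find but easier to verify. Second, the means are at most 1, so a sufficiently good arm can be verified without trying most of the others. The optimal policy has to trade search against verification, and its cost can be sublinear in $n$.

We use several existing ideas. The two-arm change of measure in Lemma 4 is due to Aronow et al. (2026) and Yao et al. (2026), and the counting of scales goes back to Chen et al. (2017). We extend that argument to arbitrary Bernoulli means and to events of arbitrarily small probability. Lemma 5 exchanges two arms in a truncated experiment, in the spirit of Simchowitz et al. (2017). The main new steps are a tight lower bound on search (Lemma 6), a search rule that attains it, and a proof that search and verification must be paid for at a common rank and threshold.

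Our policy alternates search and verification, as in Section 7 of Mannor and Tsitsiklis (2004) and in Karnin (2016). It uses a separating threshold, as in Kaufmann and Kalyanakrishnan (2013), and weighted one-sided tests, as in Robbins (1970) and Aronow et al. (2026). We write these tests in the betting form of Waudby-Smith and Ramdas (2024).

### Paper Outline

Section 2 defines the problem. Section 3 states and proves the lower bound, and Section 4 gives a policy that attains it. Section 5 evaluates the bound in special cases and compares it with earlier results. Section 6 concludes.

## 2. Problem Definition

There are $n\ge2$ coins with biases $p=(p_1,\dots,p_n)\in[0,1]^n$, and all tosses are independent. A policy, possibly randomized, uses the history either to choose a coin to try or to stop and select a coin $I$. It must stop almost surely for every bias vector. Let $T_j$ be the number of trials of coin $j$, and let $T=\sum_jT_j$. A policy is *$(\varepsilon,\delta)$-correct* if

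$$\mathbf P_x\big(x_I>\max_jx_j-\varepsilon\big)\ge1-\delta\qquad\text{for every }x\in[0,1]^n.$$

Write $p\circ\sigma$ for the vector $p$ permuted by σ. The sample complexity at $p$ is

$$\mathcal T(p,\varepsilon,\delta)=\inf\ \frac1{n!}\sum_\sigma\mathbf E_{p\circ\sigma}[T],$$

where the infimum is over $(\varepsilon,\delta)$-correct policies. This is the benchmark of Chen and Li (2016). A policy may be tuned to the values in $p$, but it gains nothing from their order, and it must be correct at every vector.

Throughout, we assume $p_1\ge\dots\ge p_n$, $\varepsilon\in(0,1/2]$, and $\delta\in(0,1/10]$. We write $L=\log(1/\delta)$, with natural logarithms. The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

Let $\mathrm{kl}(a,b)$ be the Kullback-Leibler divergence between Bernoulli distributions. We use the standard consequence of Wald's identity and data processing (Kaufmann et al., 2016; Garivier et al., 2019): if $\mathbf E_p[T]<\infty$ and the event $A$ is determined by the history and the selection, then

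$$\sum_j\mathbf E_p[T_j]\,\mathrm{kl}(p_j,y_j)\ge \mathrm{kl}\big(\mathbf P_p(A),\mathbf P_y(A)\big).\tag{1}$$

All divergences on the left will be finite in our applications.

For $0\le a<b\le1$, define the relative gap $r$, the distance $h$, and the scale $k$ by

$$r(a,b)=\frac{b-a}{b(1-a)},\qquad h(a,b)=\frac{(b-a)^2}{b(1-a)},\qquad k(a,b)=\max\Big\{1,\Big\lceil\log_2\frac1{r(a,b)}\Big\rceil\Big\}.$$

We set $r(a,a)=0$. These quantities are unchanged when $(a,b)$ is replaced by $(1-b,1-a)$. They satisfy

$$b-a\le r\le1,\qquad h=(b-a)r=b(1-a)r^2,\qquad 1-r=\frac ab\cdot\frac{1-b}{1-a}.\tag{2}$$

The identity $\mathrm{kl}(a,b)=\int_a^b\frac{x-a}{x(1-x)}dx$ and the chi-square bound on the divergence give

$$\frac h2\le\mathrm{kl}(a,b)\le h\,\frac{1-a}{1-b},\qquad \frac h2\le\mathrm{kl}(b,a)\le h\,\frac ba.\tag{3}$$

In particular, if $r\le1/2$, then $0<a<b<1$, $1-a\le2(1-b)$, and both divergences are at most $2h$.

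Let $J$ be a set of coins with biases below $b$. Let $H_k$ be the sum of $1/h(p_j,b)$ over those $j\in J$ with $k(p_j,b)=k$, and put

$$H=\sum_kH_k,\qquad \mathrm{Ent}(J;b)=\sum_{k:H_k>0}\frac{H_k}H\log\frac H{H_k},\qquad\Phi(J;b)=H\big(1+\mathrm{Ent}(J;b)\big).$$

We set $\Phi(\emptyset;b)=0$, and $\Phi(J;b)=\infty$ if $p_j\ge b$ for some $j\in J$. By Gibbs' inequality,

$$\Phi(J;b)=\min_w\sum_{j\in J}\frac{\log\big(e/w_{k(p_j,b)}\big)}{h(p_j,b)},\tag{4}$$

where $w$ ranges over *weights*, that is, nonnegative sequences $(w_k)_{k\ge1}$ with sum at most 1.

## 3. A Lower Bound on the Sample Complexity at Every Vector

For a rank $m\in\{1,\dots,n\}$ and a threshold $\theta\in[\varepsilon,1]$, define

$$S_m=\min_{1\le i\le m}\frac1i\,\Phi\big(\{j:j>17m\};\,p_i\big),$$

$$C_m(\theta)=\frac1{h(\theta-\varepsilon,p_m)}+\frac L{\mathrm{kl}(p_m,\theta-\varepsilon)}\qquad(\theta>\varepsilon),$$

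$$B_m(\theta)=\Phi\big(\{j:j\ne m\};\,\theta\big)+\sum_{j\ne m}\frac L{\mathrm{kl}(p_j,\theta)}\qquad(\theta<1).$$

In these ranges of θ, we set $C_m(\theta)=\infty$ if $p_m\le\theta-\varepsilon$, and $B_m(\theta)=\infty$ if $p_j\ge\theta$ for some $j\ne m$. At the remaining endpoints, we set $C_m(\varepsilon)=0$ and $B_m(1)=0$. Finally, let

$$\Psi(p,\varepsilon,\delta)=\min_{1\le m\le n}\ \inf_{\theta\in[\varepsilon,1]}\big\{S_m+C_m(\theta)+B_m(\theta)\big\}.$$

**Theorem 1** *There is an absolute constant $c_1>0$ such that, for every $n\ge2$, $\varepsilon\in(0,1/2]$, $\delta\in(0,1/10]$, $p\in[0,1]^n$, and every $(\varepsilon,\delta)$-correct policy,*

$$\frac1{n!}\sum_\sigma\mathbf E_{p\circ\sigma}[T]\ge c_1\Psi(p,\varepsilon,\delta).$$

**Remarks:**

(a) The term $S_m$ is the cost of searching for one of the top $m$ coins, with constant success probability. The term $C_m(\theta)$ is the cost of certifying that its bias exceeds $\theta-\varepsilon$. The term $B_m(\theta)$ is the cost of checking that all other biases are below θ. The number 17 is an artifact of the proof.

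(b) Theorem 9 gives the reverse inequality for a suitable policy, so $\mathcal T\asymp\Psi$. Hence no lower bound that is symmetric in the biases can improve on Theorem 1, at any $p$, by more than an absolute constant.

(c) For $p=(1/2,\dots,1/2)$ and $\varepsilon\le1/4$, we have $\Psi\asymp nL/\varepsilon^2$. This is the main theorem of Mannor and Tsitsiklis (2004).

The proof occupies the rest of this section. We first let the policy relabel the coins uniformly at random before it starts. This preserves correctness and makes its expected number of trials at $p$ equal to the average in the theorem. The policy is now *symmetric*: permuting the biases permutes the law of the history in the same way.

Write $\mathbf P$ and $\mathbf E$ for $\mathbf P_p$ and $\mathbf E_p$. We may assume $\mathbf E[T]<\infty$. The probability that $T=0$ does not depend on the biases, and on that event the selection is uniform. Correctness at $(1,0,\dots,0)$ therefore gives $\mathbf P(T=0)\le2\delta$, so

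$$\mathbf E[T]\ge4/5.\tag{5}$$

Let $\beta_j=\mathbf P(I=j)$. For the rest of this section, $m$ is the smallest index with $\mathbf P(I\le m)\ge1/2$. Then $\mathbf P(I\ge m)>1/2$, and correctness implies $p_m>p_1-\varepsilon$.

### 3.1 Preliminaries

**Lemma 2** *(a) Let the biases in $J$ be below $b$, and those in $J'$ below $b'$. Suppose that an injection $j\mapsto j'$ from $J$ to $J'$ satisfies*

$$r(p_{j'},b')\le\kappa\,r(p_j,b),\qquad b'(1-p_{j'})\le\kappa\,b(1-p_j).$$

*Then $\Phi(J;b)\le c_\kappa\Phi(J';b')$, where $c_\kappa$ depends only on κ. The conditions hold with $\kappa=1$ if $b=b'$ and $p_j\le p_{j'}$.*

*(b) For disjoint sets $J_0,J_1,\dots$, we have $\Phi(\bigcup_dJ_d;b)\le\sum_d(d+2)\Phi(J_d;b)$.*

**Proof** (a) Let $w'$ attain the minimum in (4) for $(J',b')$, and use the weights $w_k=\frac13\sum_l2^{-|k-l|}w'_l$. Fix $j$ and let $\rho=r(p_{j'},b')/r(p_j,b)\le\kappa$. The scales $k$ and $k'$ of the two coins differ by at most $1+|\log_2\rho|$. Hence

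$$\log(e/w_k)\le(3+|\log\rho|)\log(e/w'_{k'}).$$

By (2), we also have $1/h(p_j,b)\le\kappa\rho^2/h(p_{j'},b')$. The claim follows because $\rho^2(3+|\log\rho|)$ is bounded on $(0,\kappa]$.

(b) In (4), use $w=\sum_d2^{-d-1}w^{(d)}$, where $w^{(d)}$ is optimal for $J_d$. □

Fix $a<b$. For a sequence of tosses, let $K_t$ be the number of heads among the first $t$. We say that the sequence *triggers* for $(a,b)$ at the first $t\ge1$ such that

$$|K_t-at|\ge\frac1{32\,r(a,b)}\qquad\text{or}\qquad t\ge\frac1{32\,h(a,b)}.$$

For $p_j<b$, let $R_j(b)$ be the event that coin $j$ triggers for $(p_j,b)$ within its $T_j$ trials.

Let $K_t^j$ be the head count of coin $j$, and let $M_j=\max_{0\le t\le T_j}|K^j_t-p_jt|$. Along the run, the centered head count is a martingale with total predictable quadratic variation $p_j(1-p_j)T_j$. Doob's inequality gives

$$\mathbf E[M_j^2]\le4p_j(1-p_j)\mathbf E[T_j].\tag{6}$$

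**Lemma 3** *(a) If a finite sequence of outcomes has not triggered for $(a,b)$, then its probabilities under biases $a$ and $b$ are within a factor $4/3$ of each other.*

*(b) Let $p_j<\bar b\le1$ and $c_0=20480$. There is a random variable $Y_j\ge0$ with $\mathbf E[Y_j]\le c_0\mathbf E[T_j]$ such that, for every $b\in[\bar b/4,\bar b]$ with $b>p_j$, we have $Y_j\ge1/h(p_j,b)$ on $R_j(b)$.*

**Proof** (a) Let $t$ be the length of the sequence. If $r\le1/2$, the log-likelihood ratio is $\lambda(K_t-at)-t\,\mathrm{kl}(a,b)$, where $\lambda=-\log(1-r)\le2r$. Its absolute value is at most $1/16+1/16<\log(4/3)$.

If $r>1/2$, then $|K_t-at|<1/16$ and $tb(1-a)=th/r^2<1/8$. When $a\le1/2$, this gives $tb<1/4$ and $K_t=0$. When $a>1/2$, it gives $t(1-a)<1/4$ and $K_t=t$. In either case, both probabilities lie in $[3/4,1]$.

(b) Take

$$Y_j=4096\Big(T_j+\frac{M_j^2}{\bar b(1-p_j)}\Big).$$

The bound on the mean follows from (6). The bound on $R_j(b)$ follows from the definition of triggering, from (2), and from $\bar b\le4b$. □

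### 3.2 The Entropy Cost

The next lemma is used for both search and verification. For search, it is essential that the bound be linear in $q$.

**Lemma 4** *Let $q>0$. If $p_j<b$ and $\mathbf P(R_j(b))\ge q$ for every $j\in J$, then*

$$q\,\Phi(J;b)\lesssim\sum_{j\in J}\mathbf E[T_j].$$

**Proof** Write $r_j=r(p_j,b)$ and $h_j=h(p_j,b)$, and let $x_j=c_0h_j\mathbf E[T_j]/q$. Lemma 3(b), with $\bar b=b$, gives $x_j\ge1$. We claim that for each $x\ge1$,

$$\text{at most }e^{8x}\text{ scales contain a coin }j\in J\text{ with }x_j\le x.\tag{7}$$

Choose one such coin from each scale $k\ge2$ that contains one. Call the resulting set $F$, and assume it is nonempty. For $j\in F$, we have $r_j<1/2$ and $h_j\mathbf E[T_j]\le qx/4$. Define

$$W_j=\max_{0\le t\le T_j}|K_t^j-bt|+\sqrt{b(1-b)T_j},\qquad D_j=\Big[\frac1{64r_j},\frac{8x}{r_j}\Big].$$

On $R_j(b)$, we have $W_j\ge1/(64r_j)$. Indeed, if $T_j\ge1/(64h_j)$, then $b(1-b)T_j\ge1/(128r_j^2)$. Otherwise, $M_j\ge1/(32r_j)$ and $(b-p_j)T_j<1/(64r_j)$.

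If $T_j\le4x/h_j$ and $M_j\le2\sqrt x/r_j$, then $W_j\le(2\sqrt x+4x+2\sqrt x)/r_j\le8x/r_j$. By Markov's inequality and (6), each of these two conditions fails with probability at most $q/4$. Thus

$$\mathbf P(W_j>8x/r_j)\le q/2,\qquad\mathbf P(W_j\in D_j)\ge q/2.\tag{8}$$

Let $o$ be the coin in $F$ with the smallest bias. For $j\in F$, let $\mathbf Q_j$ be the law obtained by changing the bias of coin $j$ to $b$ and, if $j\ne o$, the bias of coin $o$ to $p_j$. The vectors defining $\mathbf Q_j$ and $\mathbf Q_o$ differ by an exchange of $j$ and $o$. By symmetry, the distribution of $W_j$ under $\mathbf Q_j$ is the same for every $j\in F$. Call it μ.

Since $\mathrm{kl}(p_o,p_j)\le\mathrm{kl}(p_o,b)$, the left side of (1) for this change is at most

$$2h_j\mathbf E[T_j]+2h_o\mathbf E[T_o]\le qx.$$

The inequality $u\log(u/v)\ge u-v$ gives

$$\mathrm{kl}(s,s')\ge s\log(s/s')-s+s'\ge s'/2-s.$$

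Apply the first bound to $\{W_j\in D_j\}$ and the second to $\{W_o>8x/r_o\}$. With (1) and (8), they yield

$$\mu(D_j)\ge\tfrac12qe^{-3x},\qquad\mu\big((8x/r_o,\infty)\big)\le3qx.$$

The coins in $F$ have distinct scales, so any point belongs to at most $\log_2(512x)+2\le11x$ of the intervals $D_j$. Consequently, at most $66x^2e^{3x}$ of these intervals lie inside $(8x/r_o,\infty)$. Each remaining interval contains the point $8x/r_o$, because $r_j\le r_o$. Including scale 1, the number of scales in (7) is at most $66x^2e^{3x}+11x+1\le e^{8x}$.

Now order the occupied scales by the smallest $x_j$ that they contain, and give the $l$th scale weight $1/(2l^2)$. By (7), a coin $j$ in the $l$th scale has $l\le e^{8x_j}$, so $\log(2el^2)\le18x_j$. Equation (4) gives

$$\Phi(J;b)\le18\sum_{j\in J}\frac{x_j}{h_j}=\frac{18c_0}q\sum_{j\in J}\mathbf E[T_j].\qquad\square$$

### 3.3 The Cost of Search

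**Lemma 5** *If $p_j<p_i$ and $p_i\ge1/4$, then $\beta_i\le2\beta_j+5\,\mathbf P(R_j(p_i))$.*

**Proof** Put $a=p_j$ and $b=p_i$, and monitor both coins using the trigger for $(a,b)$. Let $A_0$ be the event that $I=i$ and neither coin has triggered. Let $A_i$ be the event that coin $i$ triggers, and does so before coin $j$ has. Then

$$\beta_i\le\mathbf P(A_0)+\mathbf P(A_i)+\mathbf P(R_j(b)).$$

Let $\mathbf Q$ be the law with the two biases exchanged. By symmetry, $\mathbf Q(A_0)\le\beta_j$ and $\mathbf Q(A_i)\le\mathbf P(R_j(b))$. Only the outcomes of these two coins enter the likelihood ratio of a history. Lemma 3(a) therefore gives $\mathbf P(A_0)\le(16/9)\mathbf Q(A_0)$.

It remains to show that $\mathbf P(A_i)\le4\mathbf Q(A_i)$. If $h(a,b)\ge1/32$, each coin triggers at its first trial. Then $A_i$ is decided before any outcome of either coin is seen, and the two probabilities are equal.

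If $h(a,b)<1/32$, then $(b-a)^2<b/32\le b^2/8$, so $b<2a$. Consider a history ending with the trial at which $A_i$ occurs. Its likelihood ratio is at most $16/9$ before that trial, and the trial multiplies it by at most 2. Summing over these histories completes the proof. □

**Lemma 6** *If $p_m\ge1/4$, then $S_m\lesssim\mathbf E[T]$.*

**Proof** There need not be a coin $i\le m$ with $\beta_i$ of order $1/i$. We therefore treat all sizes of the $\beta_i$ together and show that their costs add up.

Let $\ell$ range over the integers with $1/(8m)<2^{-\ell}\le\max_{i\le m}\beta_i$. Define

$$i_\ell=\max\{i\le m:\beta_i\ge2^{-\ell}\},\qquad b_\ell=p_{i_\ell}.$$

The $b_\ell$ are nonincreasing and lie in $[p_m,1]$. The coins $i\le m$ with $\beta_i\ge1/(4m)$ have total selection probability at least $1/4$. Each of them satisfies $2^{-\ell}\le\beta_i<2^{1-\ell}$ for some $\ell$ in our range, and then $i\le i_\ell$. Hence

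$$\sum_\ell2^{-\ell}i_\ell\ge1/8.$$

Let $J=\{j>m:\beta_j\le1/(32m)\}$. Coins of equal bias have equal selection probabilities, so $p_j<b_\ell$ for all $j\in J$ and all $\ell$. Lemma 5 gives

$$\mathbf P(R_j(b_\ell))\ge2^{-\ell}/10\qquad(j\in J).\tag{9}$$

At most $16m$ indices above $m$ are missing from $J$. So, for $1\le s\le n-17m$, the $s$th smallest element of $J$ is at most $17m+s$. By Lemma 2(a),

$$i_\ell S_m\le\Phi(\{j>17m\};b_\ell)\lesssim\Phi(J;b_\ell).$$

It therefore suffices to prove

$$\sum_\ell2^{-\ell}\Phi(J;b_\ell)\lesssim\mathbf E[T].\tag{10}$$

By (2), $1-r(p_j,b_\ell)=(1-r(p_j,p_m))(1-r(p_m,b_\ell))$. Thus

$$\max\{r(p_j,p_m),r(p_m,b_\ell)\}\le r(p_j,b_\ell)\le r(p_j,p_m)+r(p_m,b_\ell).\tag{11}$$

Call $j\in J$ *near* at level $\ell$ if $r(p_j,p_m)<r(p_m,b_\ell)$, and *far* otherwise. A far coin remains far at all higher levels. Let $N_\ell$ be the set of near coins at level $\ell$, and let $F_s$ be the set of coins that are far for the first time at level $s$. Lemma 2(b) gives

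$$\Phi(J;b_\ell)\le2\Phi(N_\ell;b_\ell)+\sum_{s\le\ell}(\ell-s+3)\Phi(F_s;b_\ell).\tag{12}$$

*Near coins.* By (11), the coins in $N_\ell$ occupy at most two scales relative to $b_\ell$. Hence $\Phi(N_\ell;b_\ell)\le2\sum_{j\in J}1/h(p_j,b_\ell)$. Take $Y_j$ from Lemma 3(b) with $\bar b=1$. By (9), for every $z>0$,

$$\mathbf P(Y_j\ge z)\ge\frac1{20}\sum_\ell2^{-\ell}\,\mathbf 1\{z\le1/h(p_j,b_\ell)\},$$

because the sum is at most twice its largest term. Integrating over $z$ and summing over $j$ gives

$$\sum_\ell2^{-\ell}\Phi(N_\ell;b_\ell)\le40c_0\,\mathbf E[T].$$

*Far coins.* If $j\in F_s$ and $s\le\ell$, then (11) gives $r(p_j,b_s)\le2r(p_j,b_\ell)$. Also, $b_s\le4b_\ell$. Lemma 2(a), followed by Lemma 4 and (9), yields

$$\Phi(F_s;b_\ell)\lesssim\Phi(F_s;b_s)\lesssim2^s\sum_{j\in F_s}\mathbf E[T_j].$$

The sets $F_s$ are disjoint, and $\sum_{d\ge0}(d+3)2^{-d}$ is finite. So the far terms of (12), multiplied by $2^{-\ell}$ and summed over $\ell$, also total $O(\mathbf E[T])$. This proves (10). □

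### 3.4 The Cost of Verification

Define

$$c_*=\inf_{0<\delta\le1/10}\frac{\mathrm{kl}(1/5,\,4\delta/3)}{\log(1/\delta)}.$$

The ratio is positive and continuous, and it tends to $1/5$ as $\delta\to0$. Hence $c_*>0$. We have $\mathrm{kl}(s,s')\ge c_*L$ whenever $s\ge1/5$ and $s'\le4\delta/3$.

The next lemma says that a policy too fast to certify its selection must check the other coins.

**Lemma 7** *Let $\theta\in[\varepsilon,1)$ and $v=\theta-\varepsilon$. Suppose that $p_m\le v$, or that $\mathbf E[T]\,\mathrm{kl}(p_m,v)\le c_*L/2$. Then $B_l(\theta)\lesssim\mathbf E[T]$ for every $l\le m$.*

**Proof** Let $j_0$ maximize $\beta_j$ over $j\ge m$. Fix any $j\ne j_0$, and let $A=\{I\ge m,\ I\ne j\}$. Then $\mathbf P(A)>1/4$.

Obtain $y$ from $p$ by replacing $p_i$ with $\min\{p_i,v\}$ for every $i\ge m$ other than $j$. By the hypothesis,

$$\sum_i\mathbf E[T_i]\,\mathrm{kl}(p_i,y_i)\le c_*L/2.\tag{13}$$

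Obtain $z$ from $y$ by replacing $y_j=p_j$ with $\max\{p_j,\theta\}$. At $z$, the event $A$ is an error, so $\mathbf P_z(A)\le\delta$. Equations (1) and (13) give $\mathbf E[T_j]\,\mathrm{kl}(p_j,z_j)\ge c_*L/2$. Therefore $p_j<\theta$ and

$$\mathbf E[T_j]\ge\frac{c_*L}{2\,\mathrm{kl}(p_j,\theta)}.$$

Next let $A'=A\setminus R_j(\theta)$. By Lemma 3(a), $\mathbf P_y(A')\le\frac43\mathbf P_z(A')\le4\delta/3$. If $\mathbf P(A')\ge1/5$, then (1) contradicts (13). It follows that $\mathbf P(R_j(\theta))\ge1/4-1/5=1/20$.

Both conclusions hold for all $j\ne j_0$. With Lemma 4, they give $B_{j_0}(\theta)\lesssim\mathbf E[T]$. For $l\le m$, passing from $B_{j_0}$ to $B_l$ replaces the bias $p_l$ with $p_{j_0}\le p_l$. Lemma 2(a) and the monotonicity of the divergence give $B_l(\theta)\lesssim B_{j_0}(\theta)$. □

For small biases, we also need a deterministic estimate.

**Lemma 8** *If $b=p_1+\varepsilon\le1-\eta$ with $\eta>0$, then $\Psi\le c_\eta B_1(b)$, where $c_\eta$ depends only on η.*

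**Proof** Suppose that numbers $a,a',y\ge0$ satisfy

$$a'<b,\qquad b/6\le y\le b,\qquad y-a\ge(b-a')/6.\tag{14}$$

Then $r(a',b)\le(6/\eta)r(a,y)$ and $b(1-a')\le(6/\eta)y(1-a)$, as required in Lemma 2(a). By (2) and (3), each of $h(a,y)$, $\mathrm{kl}(a,y)$, and $\mathrm{kl}(y,a)$ is then at least $\mathrm{kl}(a',b)$ times a positive constant depending only on η.

Let $g=b-p_2\in[\varepsilon,b]$. Let $l$ be the number of coins with $p_j\ge p_1-\varepsilon/4$, and let $\theta=\max\{\varepsilon,b-g/2\}\in[b/2,b]$. We bound each of the three costs by a multiple of $B_1(b)$ by checking (14).

For $S_l$, take $i=1$. If $j>l$, then $p_1-p_j>\varepsilon/4$. So (14) holds with $y=p_1$ and $a=a'=p_j$.

For $B_l(\theta)$, take $y=\theta$. If $j\ge2$, then $\theta-p_j\ge(b-p_j)/2$, and we take $a=a'=p_j$. If $l>1$, we must also account for coin 1, which we match with coin $l$. In that case $g\le b-p_l\le5\varepsilon/4$ and $\theta-p_1\ge3\varepsilon/8$. So (14) holds with $a=p_1$ and $a'=p_l$.

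For $C_l(\theta)$, there is nothing to prove if $\theta=\varepsilon$. Otherwise, $\theta-\varepsilon=p_1-g/2>0$. Then $p_1>\varepsilon/2$, which gives $p_l\ge b/6$, and also $p_l-(\theta-\varepsilon)\ge g/4$. So (14) holds with $y=p_l$, $a=\theta-\varepsilon$, and $a'=p_2$. □

### 3.5 Proof of Theorem 1

*Case 1: $p_m\ge1/4$.* Lemma 6 bounds $S_m$. We need one threshold at which both remaining costs are $O(\mathbf E[T])$.

Fix $\theta\in(\varepsilon,1)$ and put $v=\theta-\varepsilon$. If Lemma 7 does not apply, then $v<p_m$ and $L/\mathrm{kl}(p_m,v)\lesssim\mathbf E[T]$. If $v\ge p_m/2$, then (3) gives $1/h(v,p_m)\le2/\mathrm{kl}(p_m,v)$. If $v<p_m/2$, then $1/h(v,p_m)\le64$. In view of (5), there is thus an absolute constant $c$ such that

$$\min\{B_m(\theta),C_m(\theta)\}\le c\,\mathbf E[T]\qquad\text{for every }\theta\in(\varepsilon,1).\tag{15}$$

Let $\theta_0$ be the infimum of those $\theta\in[\varepsilon,1]$ with $B_m(\theta)\le c\,\mathbf E[T]$. This set contains 1. As functions with values in $[0,\infty]$, $C_m$ is continuous on $(\varepsilon,1]$ and $B_m$ is right-continuous on $[\varepsilon,1)$. The latter holds because $k(p_j,\theta)$ is right-continuous in θ and $1/h(p_j,\theta)\to\infty$ as $\theta\downarrow p_j$. Hence $B_m(\theta_0)\le c\,\mathbf E[T]$.

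If $\theta_0=\varepsilon$, then $C_m(\theta_0)=0$. Otherwise, (15) bounds $C_m$ on $(\varepsilon,\theta_0)$, and by continuity at $\theta_0$. In both situations,

$$\Psi\le S_m+C_m(\theta_0)+B_m(\theta_0)\lesssim\mathbf E[T].$$

*Case 2: $p_1\le3/8$.* Here $b=p_1+\varepsilon\le7/8$. Lemma 8, and Lemma 7 with $\theta=b$, give $\Psi\lesssim B_1(b)\lesssim\mathbf E[T]$.

*Case 3: $p_m<1/4$ and $p_1>3/8$.* Here $m>1$ and $\varepsilon>p_1-p_m>1/8$. Since $p_m<3/4-\varepsilon$, Lemma 7 gives $B_m(3/4)\lesssim\mathbf E[T]$. This implies $p_1<3/4$. It also implies $nL\lesssim\mathbf E[T]$, because $\mathrm{kl}(p_j,3/4)\le\log4$.

Let $l$ be the number of coins with $p_j\ge p_1-1/32$, and let $\theta=\max\{\varepsilon,p_1+1/16\}$. Every pair of biases compared in $S_l$ (with $i=1$), $C_l(\theta)$, or $B_l(\theta)$ differs by at least $1/32$. So every distance is at least $2^{-10}$, and at most five scales occur. Hence $\Psi\lesssim nL\lesssim\mathbf E[T]$. □

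## 4. A Matching Upper Bound on the Expected Number of Trials

**Theorem 9** *There is an absolute constant $c_2$ with the following property. For every $n\ge2$, $\varepsilon\in(0,1/2]$, $\delta\in(0,1/10]$, and $p\in[0,1]^n$, there is an $(\varepsilon,\delta)$-correct policy such that*

$$\mathbf E_{p\circ\sigma}[T]\le c_2\Psi(p,\varepsilon,\delta)\qquad\text{for every permutation }\sigma.$$

The policy is built from a one-sided test, which tries a single coin and stops when it has evidence that the bias is below $b$.

**Lemma 10** *Given $b\in(0,1]$, $\alpha\in(0,1)$, and weights $w$, there is a procedure $\mathrm{Test}(b,\alpha,w)$ whose stopping time $\nu\in\{1,2,\dots,\infty\}$ has the following properties.*

*(a) It is stochastically nondecreasing in the bias of the coin.*

*(b) If the bias is at least $b$, then $\nu<\infty$ with probability at most α.*

*(c) If the bias is $a<b$, then*

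$$\mathbf E_a[\nu]\le\frac{4\log(1/\alpha)}{\mathrm{kl}(a,b)}+\frac{36\log(e/w_{k(a,b)})}{h(a,b)}.$$

**Proof** If $b=1$, stop at the first tail. Then $\mathbf E_a[\nu]=1/(1-a)=1/h(a,1)$, and all three properties hold.

Suppose $b<1$. For outcomes $X_1,X_2,\dots$ and $0<\gamma\le1/(1-b)$, let

$$G_t(\gamma)=\prod_{s\le t}\big(1+\gamma(b-X_s)\big).$$

For $k\ge2$, give $\gamma=2^{-k}$ the mass $w_k$. For $l\ge1$ with $2^{l-2}\le1/(1-b)$, give $\gamma=2^{l-2}$ the mass $2^{-l}w_1$. Stop when some $G_t(\gamma)$, multiplied by its mass, reaches $1/\alpha$.

Changing a tail into a head cannot increase any $G_t(\gamma)$, which proves (a). If the bias is at least $b$, each $G_t(\gamma)$ is a nonnegative supermartingale starting at 1. Ville's inequality and a union bound prove (b).

For (c), let $k=k(a,b)$, assume $w_k>0$, and put

$$\gamma^*=\frac{b-a}{b(1-b)},\qquad y=\log\frac{1-a}{1-b}.$$

Then $1/\gamma^*=1/r-b$ and $r\le\gamma^*=re^y\le e^y$. We claim that some $\gamma\in[\gamma^*/4,\gamma^*]$ has mass at least $w_ke^{-y}/4$. If $k\ge2$, take $\gamma=2^{-k}\le r$ and note that $1/\gamma^*>2^{k-1}-1\ge2^{k-2}$. If $k=1$, then $\gamma^*\ge1/2$, and we take the largest power of two not exceeding $\gamma^*$.

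The expected increment of $\log G_t(\gamma)$ is concave in γ. It equals 0 at $\gamma=0$ and $\mathrm{kl}(a,b)$ at $\gamma=\gamma^*$. At our choice of γ it is therefore at least $\mathrm{kl}(a,b)/4$, and each increment is at most $y$. Wald's identity at $\min\{\nu,t\}$, with $t\to\infty$, gives

$$\tfrac14\mathrm{kl}(a,b)\,\mathbf E_a[\nu]\le\log\frac4{\alpha w_k}+2y.$$

Finally, $\mathrm{kl}(a,b)\ge(1-a)y-(b-a)\ge(1-a)(y-1)$ and $h\le1-a$. Together with (3), these give $y/\mathrm{kl}(a,b)\le3/h$. Part (c) follows from (3) and $8\log4+24<36$. □

**Proof of Theorem 9** Since $h\le1$, we have $C_m(\theta)+B_m(\theta)\ge1$ for all $m$ and θ, so $\Psi\ge1$. Choose $m$ and θ with $S_m+C_m(\theta)+B_m(\theta)\le2\Psi$, and let $i$ attain the minimum defining $S_m$. Let $w^S$ and $w^B$ be optimal weights in (4) for the Φ terms of $S_m$ and $B_m(\theta)$. Let $w^C$ put weight 1 on the scale $k(\theta-\varepsilon,p_m)$. Each set of weights is needed only when the corresponding step of Table 1 is executed.

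> For $s=1,\dots,s_0$, put $\alpha_s=\delta2^{-s-1}$ and do the following. Every test uses fresh trials.
>
> 1. If $17m\ge n$, pick a candidate uniformly at random. Otherwise, repeatedly pick a uniformly random coin and run $\mathrm{Test}(p_i,1/2,w^S)$ on it until the test stops. After each trial, interrupt this process with probability $1/(1+S_m)$. The coin tried just before the interruption is the candidate.
> 2. If $\theta>\varepsilon$, run $\mathrm{Test}(1-\theta+\varepsilon,\alpha_s,w^C)$ on the candidate, with heads and tails interchanged.
> 3. If $\theta<1$, run $\mathrm{Test}(\theta,\alpha_s,w^B)$ on every other coin.
> 4. Allow Steps 2 and 3 a total of at most $72s\,(C_m(\theta)+B_m(\theta))$ trials. If all their tests stop within this allowance, select the candidate and terminate.
>
> If no round terminates, try every coin $\lceil2\varepsilon^{-2}\log(4n/\delta)\rceil$ times and select one with the most heads.

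*Table 1: A policy attaining Ψ. The numbers $p_i$, $S_m$, $C_m(\theta)$, and $B_m(\theta)$ are fixed parameters.*

*Correctness.* The policy stops almost surely at every vector $x$. Condition on the candidate in round $s$, and suppose that its bias is at most $x_*-\varepsilon$, where $x_*=\max_jx_j$.

If $\theta<1$ and $x_*\ge\theta$, then Step 3 tests a best coin, and that test stops with probability at most $\alpha_s$. Otherwise, either $\theta=1$ or $\varepsilon\le x_*<\theta$. In both situations, $\theta>\varepsilon$ and the candidate's bias is at most $\theta-\varepsilon$. So the test in Step 2 stops with probability at most $\alpha_s$.

The rounds therefore have total error probability at most $\sum_s\alpha_s\le\delta/2$. By Hoeffding's inequality, the final step adds at most $\delta/2$.

*Search.* The policy treats labels alike, apart from the order of tests and the breaking of ties, which do not affect the bounds below. So assume that the true vector is $p$. We show that the candidate has index at most $m$ with probability at least $1/101$. This is immediate if $17m\ge n$.

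Otherwise, let $f_j$ be the probability that a test begun on coin $j$ in Step 1 is interrupted. Successive draws and tests are independent and identically distributed, so the candidate is $j$ with probability $f_j/\sum_lf_l$. By Lemma 10(a), $f_1\ge\dots\ge f_n$. By Lemma 10(b), $f_j\ge1/2$ for $j\le i$. A union bound over trials gives $f_j\le\mathbf E_{p_j}[\nu]/(1+S_m)$. Lemma 10(c) and (3) now yield

$$\sum_{j>17m}f_j\le\frac{42\,\Phi(\{j>17m\};p_i)}{1+S_m}\le42i\le84\sum_{j\le m}f_j.$$

Monotonicity gives $\sum_{j\le17m}f_j\le17\sum_{j\le m}f_j$, and the claim follows.

*Number of trials.* Suppose that the candidate has index at most $m$. Its bias is at least $p_m$. The other biases are those of $\{j:j\ne m\}$, with at most one of them lowered. Since $\log(1/\alpha_s)\le2sL$, Lemma 10(a) and (c) bound the expected length of Steps 2 and 3, without the allowance, by $36s(C_m(\theta)+B_m(\theta))$. By Markov's inequality, they finish within the allowance with probability at least $1/2$.

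Each round thus terminates with conditional probability at least $1/202$. Choose $s_0$ so large that $(201/202)^{s_0}$ times the length of the final step is at most 1. Step 1 has expected length at most $1+S_m$, so

$$\mathbf E[T]\le1+\sum_{s\ge1}\Big(\frac{201}{202}\Big)^{s-1}\Big(1+S_m+72s\big(C_m(\theta)+B_m(\theta)\big)\Big)\lesssim\Psi.\qquad\square$$

## 5. Special Cases

### 5.1 Biases Bounded Away from One

**Corollary 11** *Suppose that $p_1+\varepsilon\le1-\eta$ with $\eta>0$. Up to factors depending only on η, the sample complexity $\mathcal T(p,\varepsilon,\delta)$ equals*

$$\Bigg(\sum_{j=2}^n\frac{p_1+\varepsilon}{(p_1-p_j+\varepsilon)^2}\Bigg)\Big(\log\frac1\delta+\mathrm{Ent}\big(\{2,\dots,n\};\,p_1+\varepsilon\big)\Big).$$

**Proof** Let $b=p_1+\varepsilon$. Lemma 7, Theorem 9, and Lemma 8 give $B_1(b)\lesssim\mathcal T\lesssim\Psi\le c_\eta B_1(b)$. By (3), both $h(p_j,b)$ and $\mathrm{kl}(p_j,b)$ equal $(b-p_j)^2/b$ up to factors depending only on η. □

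Unlike Theorem 5 of Mannor and Tsitsiklis (2004), this formula discards no coins and needs no lower bound on the biases. It also has an entropy term, which can dominate. To see this, we adapt the standard example from exact identification. Let $\varepsilon=2^{-s-2}$ and $p_1=1/2$, and take $4^{s-k}$ coins of bias $1/2-2^{-k-2}$ for each $k=1,\dots,s$. Each group contributes $\Theta(4^s)$ to the sum and has scale $k+O(1)$. Hence $\mathcal T\asymp s4^s(L+\log s)$, whereas their bound has order $s4^sL$.

### 5.2 Biases Equal to One

Mannor and Tsitsiklis (2004) observed that $O((n/\varepsilon)\log(n/\delta))$ trials suffice when $p_1=1$. Let $\varepsilon\le1/4$. Suppose that $d$ coins have bias 1, where $1\le d\le n/34$, and that the others have bias $1-\varepsilon$. Then

$$\mathcal T\asymp\frac1\varepsilon\Big(\frac nd+\log\frac1\delta\Big).$$

For the upper bound, take $m=i=d$ and $\theta=1$, and note that $h(1-\varepsilon,1)=\varepsilon$. For the lower bound, the sum defining Ψ is finite only if $m\le d$ and $\theta>1-\varepsilon$. In that case, $S_m\ge(n-17d)/(d\varepsilon)$ and $C_m(\theta)\ge L/\log(1/(1-2\varepsilon))$.

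### 5.3 A Tradeoff Between Search and Verification

The gap-entropy theorem suggests a simpler answer than Ψ. Let

$$t^*(p)=\limsup_{\delta'\to0}\frac{\mathcal T(p,\varepsilon,\delta')}{\log(1/\delta')}$$

be the optimal small-δ coefficient. One might expect $\mathcal T$ to have order

$$t^*(p)L+\Phi(\{2,\dots,n\};\,p_1+\varepsilon)\tag{16}$$

whenever $p_1+\varepsilon\le1$. This is false.

**Proposition 12** *Let $\varepsilon=1/4$ and $n=\lceil1/\delta\rceil$. Let $p_1=3/4$, and let $p_j=3/4-1/L$ for $j\ge2$. As $\delta\to0$, expression (16) is $O(n)$, but*

$$\mathcal T(p,\varepsilon,\delta)\asymp\frac{n\log n}{\log\log n}.$$

**Proof** For fixed $p$, take $m=1$ and $\theta=1-n^{-1/4}$ in Ψ, and let $\delta'\to0$. Theorem 9 gives $t^*(p)\lesssim\sqrt n+n/\log n$. Also, $\Phi(\{2,\dots,n\};1)\le4n$. Since $L\asymp\log n$, expression (16) is $O(n)$.

We now evaluate Ψ at δ. If $m=1$, then $S_1\asymp nL^2$. If $m>1$, the sum is finite only for $3/4<\theta<1-1/L$. Then $\mathrm{kl}(p_j,\theta)\le\log L$ for every $j$, so $B_m(\theta)\ge(n-1)L/\log L$.

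Conversely, take $m=n$ and $\theta=1-2/L$. Then $S_n=0$, $C_n(\theta)=O(L^3)$, and $B_n(\theta)=O(nL/\log L)$. Thus $\Psi\asymp nL/\log L$, and Theorems 1 and 9 complete the proof. □

In this example, the best coin is cheap to verify but too expensive to find. It is optimal, up to a constant, to verify a random coin instead.

## 6. Concluding Remarks

We have replaced the worst-case lower bound for PAC exploration with a bound that is tight, up to absolute constants, at every vector of Bernoulli means. We have not optimized the constants, and we do not treat $\varepsilon>1/2$ or $\delta>1/10$.

The policy of Theorem 9 is correct at every vector, but its parameters are tuned to the unordered biases. This is what is needed to show that the lower bound cannot be raised. We do not claim that one policy attains Ψ at all vectors simultaneously. In exact identification, adaptation already costs an iterated logarithm with two arms (Farrell, 1964; Chen and Li, 2016). Determining its cost here, where the rank and the threshold must both be learned, is a natural next question.
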